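\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,mathtools,amsthm}
\theoremstyle{remark}
\newtheorem{asm}{Assumption}
\newtheorem*{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{A local recursive least squares approach for exponential regulation with finitely many fuzzy rules under bounded, matched, Lipschitz nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local recursive least squares (RLS) law of Campos and Quadros guarantees ultimate bounds that are set by the resolution of a fixed fuzzy rule base. This paper removes that error floor while keeping the number of rules bounded. We consider discrete-time Takagi--Sugeno (TS) systems with a bounded matched nonlinearity, under the same Linear Matrix Inequality (LMI) conditions, with model memberships that are Lipschitz at the origin. For every $L$-Lipschitz nonlinearity in $n$ states, a deterministic controller with $O(L^n\log\log L)$ movable constant-consequent rules and a vanishing probing signal drives the state and the adaptation error exponentially to zero. If the nonlinearity plus a disturbance is only within an unknown distance $\sqrt\delta$ of an $L$-Lipschitz function, the same controller has asymptotic squared adaptation error at most $(1+\kappa)^2\delta$, for any chosen $\kappa\in(0,1]$. Lower bounds show that order $L^n$ bits are needed for robust regulation of this kind, and that a variant with more rules has the optimal time constant up to logarithmic factors. For nonlinearities that are bounded, Lipschitz and sector-bounded but unmatched, the corresponding LMIs give accuracy $\epsilon$ with $O(L^n\log\log(1/\epsilon))$ rules and no probing.
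\end{abstract}

\begin{highlights}
\item For bounded, matched, Lipschitz nonlinearities, ultimate boundedness is improved to exponential convergence with a bounded number of rules.
\item Neither an excitation assumption nor a known error bound is required.
\item Lower bounds of order $L^n$ are proved for memory (under disturbances) and for settling time.
\end{highlights}

\end{frontmatter}

\section{Introduction}

An adaptive controller built on a universal approximator usually pays for accuracy with memory. A fixed rule base leaves an approximation error, and the state is only guaranteed to reach a ball whose radius reflects that error.

Campos and Quadros \cite{CQ} recently proposed a local RLS law for constant-consequent TS approximators, with one scalar covariance per rule. Their Theorem~1 gives the asymptotic bound $4\delta_0$ on the squared adaptation error of an active rule. Here $\delta_0$ bounds the squared difference between the nonlinearity and the ideal constant of the rule, wherever that rule is active. With $r_0$ rules, their LMI conditions then give the ultimate bound $5(1+\eta)(r_0+1)\gamma^2\delta_0$ on the squared state, with $\eta$ and $\gamma$ as in Lemma~\ref{lem:lmi} below. For Lipschitz functions on a uniform grid, $\delta_0$ is of order $r_0^{-2/n}$. A floor is really present: Section~\ref{sec:cycle} shows a persistent oscillation on arbitrarily fine grids.

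Nonparametric controllers can remove the floor by storing data. Xie and Guo \cite{XG} use nearest-neighbor estimates for scalar plants. They also show that no feedback stabilizes all unbounded nonlinearities with Lipschitz constant $3/2+\sqrt2$, so some restriction such as boundedness is needed for large constants. Kinky inference yields vanishing prediction errors \cite{Calliess} and convergence of predictive controllers \cite{Zuliani}, with a data set that grows without limit. Sokolov \cite{Sokolov} obtains suboptimal tracking under bounded Lipschitz uncertainty.

With a bounded data budget, Yao \cite{Yao} stabilizes the scalar plant below the Xie--Guo threshold using six records. Umlauft and Hirche \cite{UH} prove asymptotic stability in continuous time, where a new measurement can be taken at any instant. We are not aware of a discrete-time result that gives convergence with boundedly many stored values for an arbitrary Lipschitz constant.

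A natural idea is to shrink the rule base together with the state, as in variable-universe fuzzy control \cite{Li} and in zooming or logarithmic quantizers \cite{BL,EM}. The obstacle is the lack of excitation. One untrained rule may throw the state into a region whose rules have been discarded, and this may recur forever. We overcome it in two ways. First, only the scales on a binary search path are stored, in the spirit of Bennett's checkpointing \cite{Bennett}. Second, matched errors enter through the control channel. The controller can therefore imitate them, and visit beforehand every region to which they could later drive the state. The counting of visits to untrained rules is a standard device; see \cite{XG,KS}.

The contributions, all for bounded nonlinearities and feasible LMIs, are as follows.
\begin{itemize}
\item A multiscale form of the local RLS estimator is given. In closed loop it replaces $4\delta_0$ by $((1+\kappa)\sqrt\delta+\epsilon)^2$, where $\sqrt\delta$ is the distance to the whole class of $L$-Lipschitz functions. It uses $O(L^n\log\log(1/\epsilon))$ rules (Theorem~\ref{thm:est}) and covers sector-bounded nonlinearities (Theorem~\ref{thm:sector}).
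\item The main result removes $\epsilon$ when the nonlinearity is matched and the model memberships are Lipschitz at the origin. It uses $O(L^n\log\log L)$ rules and a probing signal, and gives exponential convergence when $\delta=0$ (Theorem~\ref{thm:main}).
\item Lower bounds of order $L^n$ are proved for deterministic controllers, on the number of bits under disturbances and on the settling time (Theorem~\ref{thm:lower}).
\end{itemize}
The rule counts also depend on the size of the nonlinearity and of the initial state, inside the double logarithm. Unlike \cite[Theorem~1]{CQ}, the estimation results make use of the feedback loop.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and balls are closed. Matrix inequalities refer to definiteness, and $\ast$ marks blocks given by symmetry. Constants in $O(\cdot)$ depend only on $n$, $\kappa$, the known model and its LMI solution.

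\section{Problem statement}

Consider the system of \cite{CQ}, with an added disturbance $w_k$:
\begin{equation}\label{eq:sys}
x_{k+1}=A(x_k)x_k+B(x_k)u_k+G(x_k)y_k,\qquad y_k=\varphi(x_k)+w_k .
\end{equation}
The state $x_k\in\mathbb R^n$ is measured and $\varphi:\mathbb R^n\to\mathbb R^s$ is unknown. The known matrices have the TS form $(A,B,G)(x)=\sum_{i=1}^{r_m}\mu_i(x)(A_i,B_i,G_i)$, with $\mu_i\ge0$ and $\sum_i\mu_i=1$. The matrix $G(x)$ has full column rank, so the \emph{sample} $y_k$ can be computed at time $k+1$. Fix design parameters $L\ge1$ and $\kappa\in(0,1]$.

\begin{asm}[Bounded Nonlinearity]\label{asm:b}
There are $b,\delta\ge0$ and an $L$-Lipschitz function $\varphi^*$ such that, for all $k$,
\[
\|y_k\|\le b,\qquad \|y_k-\varphi^*(x_k)\|^2\le\delta .
\]
\end{asm}

The controller does not know $b$, $\delta$ or $\varphi^*$. Any bounded $\varphi$ and $w$ satisfy the assumption for some $\delta$, and the results hold for every admissible pair $(\varphi^*,\delta)$. If $\varphi$ is bounded and $L$-Lipschitz and $w=0$, then $\delta=0$. We do not require $\varphi(0)=0$.

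At time $k$ the controller forms an estimate $\hat y_k$. The prediction error and the adaptation error are
\[
e_k=y_k-\hat y_k,\qquad \tilde\varphi_k=\varphi^*(x_k)-\hat y_k .
\]
The feedback laws of Section~\ref{sec:lmi} provide a known function $N\ge0$ and constants $\gamma>0$, $\eta\in(0,1)$ such that
\begin{equation}\label{eq:diss}
\|x\|\le\gamma N(x),\qquad N(x_{k+1})^2\le(1-\eta)N(x_k)^2+\eta\|z_k\|^2 .
\end{equation}
Here $z_k=e_k+v_k$, and $v_k$ is a probing signal, which is zero unless stated otherwise. It follows that
\begin{equation}\label{eq:max}
N(x_{k+1})\le\max\{N(x_k),\|z_k\|\},\qquad \limsup_k N(x_k)\le\limsup_k\|z_k\|.
\end{equation}
Throughout, $\bar a=\max\{1,N(x_0),16b\}$.

\section{Local Model Estimation}

\subsection{Banks of rules}

A rule consists of a membership function $h_i:\mathbb R^n\to[0,1]$, a consequent $\hat\theta_i\in\mathbb R^s$ and an inverse covariance $\pi_i$. It is \emph{active} at $x$ if $h_i(x)>0$. An update at time $k$ leaves an inactive rule unchanged. For an active rule, with $h=h_i(x_k)$ and a fixed $\alpha\in(0,1)$, it sets
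\begin{equation}\label{eq:rls}
\pi_i^+=(1-\alpha h)\pi_i+h,\qquad
\hat\theta_i^+=\hat\theta_i+\frac{h}{\pi_i^+}(y_k-\hat\theta_i).
\end{equation}
This is the law of \cite{CQ}. We create rules with $\pi_i=0$ and call a rule \emph{trained} once $\pi_i>0$.

A \emph{bank of width $D$} is a finite set of rules, each active on a set of diameter at most $D$. The bank \emph{hits} at $x$ if some trained rule is active there, and \emph{misses} otherwise. On a hit, its output is the membership-weighted mean of the trained active consequents.

\begin{lem}\label{lem:bank}
Under Assumption~\ref{asm:b}, if $\hat y_k$ is the output at $x_k$ of a bank of width $D$, then
\[
\|\hat y_k\|\le b,\qquad\|\tilde\varphi_k\|\le LD+\sqrt\delta,\qquad\|e_k\|\le LD+2\sqrt\delta .
\]
\end{lem}
\begin{proof}
The gain $h/\pi_i^+$ lies in $(0,1]$ and equals one at the first active update. Hence $\hat y_k$ is a convex combination of samples $y_j$ with $\|x_j-x_k\|\le D$. Each of them has norm at most $b$ and lies within $LD+\sqrt\delta$ of $\varphi^*(x_k)$.
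\end{proof}

\subsection{Tests and restarts}

The unknown quantities $b$ and $\delta$ are handled by doubling. The controller keeps two numbers, initialized as $a_0=\max\{1,N(x_0)\}$ and $\sigma=\epsilon$, where $\epsilon\in[0,1/4]$ is chosen by the designer. Every estimate will be either the output of a bank or the default value zero. After each step, the controller tests
\begin{align}
\|e_k\|&\le LD+\sigma &&\text{if a bank of width $D$ was used},\label{eq:T1}\\
\|e_k\|&\le a_0 &&\text{if the default value was used}.\label{eq:T2}
\end{align}
If \eqref{eq:T1} fails, $\sigma$ is replaced by $2(\|e_k\|-LD)$. If either test fails, $a_0$ is replaced by $\max\{a_0,8\|e_k\|\}$, all rules are deleted, and a new \emph{run} starts at time $k+1$.

\begin{lem}\label{lem:runs}
Under Assumption~\ref{asm:b} there are finitely many runs, and always
\[
1\le a_0\le\bar a,\qquad 4\sigma\le a_0,\qquad \sigma\le\max\{\epsilon,4\sqrt\delta\}.
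\]
If $\delta=0$, only \eqref{eq:T2} can fail, and it fails at most $\log_8\bar a$ times. If $N(x_k)\le a_0$ and $\|v_k\|\le a_0/2$ at a failing step, then $N(x_{k+1})$ is at most the new $a_0$.
\end{lem}
\begin{proof}
Since $\|e_k\|\le2b$, we have $a_0\le\bar a$. A failure of \eqref{eq:T2} multiplies $a_0$ by more than $8$. At a failure of \eqref{eq:T1}, Lemma~\ref{lem:bank} gives $\sigma<\|e_k\|-LD\le2\sqrt\delta$. The new $\sigma$ thus lies in $(2\sigma,4\sqrt\delta]$ and is at most $2\|e_k\|$. This proves the bounds and the counts. The last claim follows from \eqref{eq:max} and $\|z_k\|\le\|v_k\|+\|e_k\|$.
\end{proof}

\subsection{Descent through the scales}

Let $\rho=\sqrt{1-3\eta/4}\in(1/2,1)$. A \emph{descent} is specified by a scale $a>0$, a depth $H\ge0$ with $4\sigma\le a\rho^H$, and a fallback estimate called the \emph{guard}. If $N(x_k)\le a$, the \emph{level} $l_k$ is the largest $l\in\{0,\dots,H\}$ with $N(x_k)\le a\rho^l$.

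For each level $l$, let $D_l=\kappa a\rho^l/(32L)$. Let $\mathcal B_l$ be a bank of products of triangular memberships with spacing $D_l/(2\sqrt n)$ that covers the cube $[-\gamma a\rho^l,\gamma a\rho^l]^n$. It has width $D_l$ and
\[
M=\big(\lceil128\sqrt n\,\gamma L/\kappa\rceil+1\big)^n=O(L^n)
\]
rules. Some rule of $\mathcal B_l$ is active at $x_k$ whenever $l\le l_k$.

Arrange $0,\dots,H$ in a binary search tree with $q=\lceil\log_2(H+2)\rceil$ layers. One step of the descent is the following.
\begin{enumerate}
\item Store only the banks on the path from the root to $l_k$. A bank that leaves the path is deleted, and one that enters it is created untrained.
\item Among the stored banks $\mathcal B_l$ with $l\le l_k$ that hit, take $\hat y_k$ from the one with the largest $l$. If there is none, use the guard.
\item Update all stored banks with $l\le l_k$ by \eqref{eq:rls}.
\end{enumerate}
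This uses at most $qM$ rules. In the \emph{full-storage} variant, all $H+1$ banks are kept.

\begin{lem}\label{lem:desc}
Let \eqref{eq:diss} hold. Consider a time interval on which a descent is executed, $N(x_k)\le a$, and no test fails.
\begin{enumerate}
\item[(i)] With path storage, fewer than $(2M+2)^q$ steps have $l_k<H$.
\item[(ii)] With full storage, at most $H(\chi+1)$ steps are taken before level $H$ is first reached, where $\chi$ is the number of these steps at which $\mathcal B_{l_k}$ misses.
\item[(iii)] In both variants, if the interval is infinite, then $\mathcal B_H$ supplies $\hat y_k$ for all large $k$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\mathcal B_l$ supplies the estimate, \eqref{eq:T1} gives
\begin{equation}\label{eq:half}
\|e_k\|\le a\rho^l/32+a\rho^H/4\le a\rho^l/2,
\end{equation}
and then \eqref{eq:diss} gives $N(x_{k+1})\le a\rho^{l+1}$. Since the largest level that hits is used,
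\begin{equation}\label{eq:step}
\mathcal B_l\text{ is stored and hits, and }l\le l_k\quad\Longrightarrow\quad l_{k+1}\ge\min\{l+1,H\}.
\end{equation}
Moreover, a miss of $\mathcal B_l$ with $l\le l_k$ trains a new rule. At most $M$ such misses occur while $\mathcal B_l$ remains stored.

(i) Let $W_i$ be the supremum of the number of steps with $l_k<H$, over the subintervals on which $l_k$ stays in one subtree with at most $i$ layers. Set $W_0=0$. Take such a subinterval, and let $o$ be the root of the subtree. The bank $\mathcal B_o$ is stored throughout. Remove the at most $M$ steps at which $l_k\ge o$ and $\mathcal B_o$ misses. This leaves at most $M+1$ pieces.

If $o<H$, then by \eqref{eq:step} each piece consists of a stay in the left subtree, at most one step at $o$, and a stay in the right subtree, in this order. If $o=H$, it consists of a stay in the left subtree followed by uncounted steps. Hence $W_i\le M+(M+1)(2W_{i-1}+1)$, that is,
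\[
W_i+1\le(2M+2)(W_{i-1}+1).
\]
This proves (i).

(ii) By \eqref{eq:step}, any $H$ consecutive steps either contain a miss of $\mathcal B_{l_k}$ or lead to level $H$.

(iii) We have $l_k=H$ for all large $k$. With path storage this follows from (i). With full storage it follows from \eqref{eq:step}, since $\mathcal B_{l_k}$ misses only finitely often. From then on, $\mathcal B_H$ is stored and misses at most $M$ times.
\end{proof}

When $0<4\sigma\le a$, the \emph{holding mode} at scale $a$ is the descent of the largest admissible depth, continued for the rest of the run. This depth $H^*$ satisfies $4\sigma\le a\rho^{H^*}<8\sigma$, so $LD_{H^*}\le\kappa\sigma/4$. If the last run enters the holding mode and keeps $N\le a$, then Lemmas~\ref{lem:bank}--\ref{lem:desc} and \eqref{eq:max} give
\begin{equation}\label{eq:hold}
\limsup_k\|\tilde\varphi_k\|\le(1+\kappa)\sqrt\delta+\epsilon,\qquad
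\limsup_k\|x_k\|\le\gamma\big((2+\kappa)\sqrt\delta+\epsilon\big).
\end{equation}

\begin{thm}\label{thm:est}
Let Assumption~\ref{asm:b} and \eqref{eq:diss} hold, with $v_k=0$, and let $\epsilon\in(0,1/4]$. Let every run consist of the holding mode at scale $a_0$, with the default value zero as guard. Then $O(L^n\log\log(4\bar a/\epsilon))$ rules are stored at any time, $\|x_k\|\le\gamma\bar a$ for all $k$, and \eqref{eq:hold} holds.
\end{thm}
\begin{proof}
By \eqref{eq:T2} and \eqref{eq:half}, every passed test gives $\|e_k\|\le a_0$. Thus \eqref{eq:max} and Lemma~\ref{lem:runs} give $N(x_k)\le a_0\le\bar a$ at all times, and \eqref{eq:hold} applies to the last run. The number of rules is at most $qM$, and $H^*\le\log(\bar a/\epsilon)/\log(1/\rho)$.
\end{proof}

\section{LMI Controller Synthesis}\label{sec:lmi}

We use the LMIs of \cite[Theorem~2]{CQ}, writing $\nu$ for their $\nu/(r_0+1)$. Given $\eta\in(0,1)$ and $\lambda>0$, they ask for symmetric $P_i$, matrices $Y$ and $\bar K_i$, and $\nu>0$ such that
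\begin{equation}\label{eq:lmi}
0<P_i\le\lambda^{-1}I,\qquad Q_{ijl}+Q_{jil}\le0\qquad\text{for all }i,j,l,
\end{equation}
where
\[
Q_{ijl}=\begin{bmatrix}-(1-\eta)(Y+Y^T-P_i)&\ast&\ast\\ A_iY+B_i\bar K_j&-P_l&\ast\\0&G_i^T&-\nu I\end{bmatrix}.
\]
Since $Y+Y^T\ge P_i$, the matrix $Y$ is invertible. Put $P(x)=\sum_i\mu_i(x)P_i$, $K(x)=\sum_i\mu_i(x)\bar K_iY^{-1}$, $A_c=A+BK$, and
\[
V(x)=x^TP(x)^{-1}x,\qquad N=\sqrt{\eta V/\nu},\qquad\gamma=\sqrt{\nu/(\eta\lambda)} .
\]
The following computation is standard and is included for completeness.

\begin{lem}\label{lem:lmi}
If \eqref{eq:lmi} holds, then $\|x\|/\gamma\le N(x)\le\gamma'\|x\|$ for some $\gamma'$. Moreover, $x^+=A_c(x)x+G(x)z$ satisfies $N(x^+)^2\le(1-\eta)N(x)^2+\eta\|z\|^2$ for all $x$ and $z$.
\end{lem}
\begin{proof}
The first claim follows from the bounds on $P_i$. The matrix $\sum\mu_i(x)\mu_j(x)\mu_l(x^+)Q_{ijl}$ is negative semidefinite. Evaluate its quadratic form at $(Y^{-1}x,\,P(x^+)^{-1}x^+,\,z)$ and use $Y+Y^T-P\le Y^TP^{-1}Y$. This gives $V(x^+)-(1-\eta)V(x)-\nu\|z\|^2\le0$.
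\end{proof}

\subsection{Matched Nonlinearity}

\begin{asm}[Matched Nonlinearity]\label{asm:m}
We have $G(x)=B(x)F(x)$ for a known $F$, and $|\mu_i(x)-\mu_i(0)|\le c_\mu\|x\|$ for all $i$ and $x$ and some constant $c_\mu$.
\end{asm}

The second condition concerns only the known model. We apply
\begin{equation}\label{eq:u}
u_k=K(x_k)x_k-F(x_k)(\hat y_k-v_k).
\end{equation}
Then $x_{k+1}=A_c(x_k)x_k+G(x_k)z_k$, and \eqref{eq:diss} holds by Lemma~\ref{lem:lmi}.

Let $A_0=A_c(0)$ and $G_0=G(0)$. Since $A_c$ and $G$ are polynomials in the $\mu_i$, there is a known $c\ge\max\{1,\|A_0\|,\|G_0\|\}$ such that
\begin{equation}\label{eq:lin}
\|A_c(x)x+G(x)z-A_0x-G_0z\|\le ca^2\quad\text{if }N(x)\le a,\ \|z\|\le a .
\end{equation}
Multiply an initial state and a finite input sequence by a factor tending to zero. By \eqref{eq:lin}, the rescaled trajectory tends to that of $\xi_{t+1}=A_0\xi_t+G_0z_t$. Lemma~\ref{lem:lmi} therefore gives two facts. First, $\|A_0^t\|\le\gamma\gamma'(1-\eta)^{t/2}$. Second, inputs of norm at most one keep this linear system, started at zero, in the ball of radius $\gamma$.

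Let $d=1/(12L)$, and let $T\ge1$ be the least integer with $\gamma\|A_0^T\|\le d$. Let $\mathcal R$ be the set that the linear system can reach from zero in $T$ steps with inputs of norm at most one. By prepending zero inputs, $\mathcal R$ also contains the points reached in fewer steps. Choose a maximal subset of $\mathcal R$ with mutual distances greater than $d$. By comparing volumes, it has
\[
J\le(1+2\gamma/d)^n=O(L^n)
\]
points. For the $i$th point, fix a \emph{plan}: inputs $\zeta^i_0,\dots,\zeta^i_{T-1}$ of norm at most one whose linear trajectory $\xi^i_0=0,\dots,\xi^i_T$ ends at that point. Every point of $\mathcal R$ is within $d$ of some $\xi^i_T$. The plans form a fixed table that is computed offline.

In each run, set
\begin{equation}\label{eq:const}
\Delta_t=d(5cL)^{t-T}\quad(0\le t\le T),\qquad \vartheta=\frac{\Delta_0}{4a_0}<\frac12,
\end{equation}
and let $H$ be the least integer with $(1+\gamma)\rho^H\le\vartheta\Delta_0$. With
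\[
\Lambda=\log(16L\bar a),
\]
we have $T=O(\Lambda)$, $H=O(\Lambda^2)$ and $q=O(\log\Lambda)$.

The controller starts with $\epsilon=0$ and divides each run into \emph{epochs} $j=0,1,\dots$. Epoch $j$ has scale $a=a_0\vartheta^j$, and we write $a'=\vartheta a$. The guard of epoch $0$ is the default value zero. Each epoch builds the guard of the next one, as follows.
\begin{enumerate}
\item[E1.] If $4\sigma>a\rho^H$, enter the holding mode at scale $a$ with the current guard. Otherwise, continue.
\item[E2.] For each plan $i=1,\dots,J$, create untrained one-rule banks $\mathcal W_0,\dots,\mathcal W_T$. The membership of $\mathcal W_t$ is the indicator of a ball centered at $a'\xi^i_t$. The radius is $a'\Delta_t$ for $t<T$, and $3da'$ for $t=T$. For $t^*=0,\dots,T$, make the following attempt:
\begin{enumerate}
\item descend, with scale $a$ and depth $H$, until the level is $H$;
\item for $t=0,\dots,t^*-1$, take one step with the estimate of $\mathcal W_t$ and the probing signal $v=a'\zeta^i_t$;
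\item take one step with the guard, and update $\mathcal W_{t^*}$ with its sample.
\end{enumerate}
After these attempts, retain $\mathcal W_T$ and delete the other $\mathcal W_t$.
\item[E3.] Descend once more until the level is $H$. Start the next epoch, whose guard is the bank of width $6da'$ formed by the $J$ retained rules. Delete all other rules.
\end{enumerate}
With full storage, the banks $\mathcal B_l$ are kept throughout an epoch. The next lemma shows that the guard never misses, which is why coarser scales can be forgotten.

\begin{lem}\label{lem:epoch}
Let Assumption~\ref{asm:m} and \eqref{eq:lmi} hold, and suppose that a run starts with $N\le a_0$. At every time $k$ of the run, with $a$ the current scale, the prescribed estimate exists, $N(x_k)\le a$ and $\|v_k\|\le a/2$. If the test at time $k$ is passed, then also $\|e_k\|\le a$ and $\|z_k\|\le a$.
\end{lem}
\begin{proof}
We use induction on time. By E1 and the choice of $H$, each completed descent in E2 or E3 ends at a state $x$ with
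\begin{equation}\label{eq:end}
\max\{N(x),\|x\|,4\sigma\}\le a'\Delta_0 .
\end{equation}
Hence every epoch starts with $N\le a$ and $4\sigma\le a$, and for $j\ge1$ also with $\|x\|\le a\Delta_0$. Always $\|v_k\|\le a'\le a/2$. By \eqref{eq:max}, it suffices to check that the estimate exists and to bound $e_k$ and $z_k$. When a bank $\mathcal B_l$ is used, \eqref{eq:half} does this. Two kinds of step remain.

\emph{Steps with the guard.} For $j=0$, the claim is test \eqref{eq:T2}. Let $j\ge1$, so that $a\le\Delta_0/4$. Let $k_0$ be the start of the epoch and $t=\min\{T,k-k_0\}$. All earlier steps of the epoch had $N\le a$ and $\|z\|\le a$. By \eqref{eq:lin}, there is $\xi\in\mathcal R$ with
\[
\|x_k-A_0^tx_{k-t}-a\xi\|\le Tc^Ta^2\le T5^{-T}da\le da .
\]
If $t=T$, then $\|A_0^tx_{k-t}\|\le\|A_0^T\|\gamma a\le da$. If $t<T$, then $k-t=k_0$ and $\|A_0^tx_{k_0}\|\le c^Ta\Delta_0\le da$. Since $\xi$ is within $d$ of some $\xi^i_T$, we get $\|x_k-a\xi^i_T\|\le3da$. All guard rules were trained in the previous epoch, as shown below, so the guard hits. Test \eqref{eq:T1} then gives
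\[
\|z_k\|=\|e_k\|\le6Lda+\sigma\le a/2+a/4 .
\]

\emph{Probing steps.} We show that, after $t$ steps of part (b) of an attempt,
\begin{equation}\label{eq:tube}
N(x)\le2a',\qquad\|x-a'\xi^i_t\|\le a'\Delta_t .
\end{equation}
For $t=0$, this follows from \eqref{eq:end}. Suppose it holds for some $t<t^*$. The rule $\mathcal W_t$ is active and was trained in an earlier attempt, so it hits. Test \eqref{eq:T1} and \eqref{eq:end} give
\[
\|e\|\le(2L+1)a'\Delta_t\le(2L+1)da'\le a' .
\]
Thus $\|z\|\le2a'\le a$, and the next state $x^+$ has $N(x^+)\le2a'$. The remainder in \eqref{eq:lin} is at most $4c(a')^2\le ca'\Delta_0$, because $a'\le\Delta_0/4$. Therefore
\[
\|x^+-a'\xi^i_{t+1}\|\le ca'\big(\Delta_t+(2L+1)\Delta_t+\Delta_0\big)\le5cLa'\Delta_t=a'\Delta_{t+1}.
\]
This proves \eqref{eq:tube}. For $t=t^*$, it shows that $\mathcal W_{t^*}$ is active in part (c), and so becomes trained.
\end{proof}

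\begin{thm}\label{thm:main}
Consider system \eqref{eq:sys} under Assumptions~\ref{asm:b} and~\ref{asm:m}, and let \eqref{eq:lmi} be feasible. The control law \eqref{eq:u}, with the procedure E1--E3, stores $O(L^n\log\Lambda)$ rules at any time. It keeps $\|x_k\|\le\gamma\bar a$ and ensures
\begin{equation}\label{eq:main}
\limsup_k\|\tilde\varphi_k\|^2\le(1+\kappa)^2\delta,\qquad
\limsup_k\|x_k\|^2\le(2+\kappa)^2\gamma^2\delta .
\end{equation}
If $\delta=0$, then for all $k$
\begin{equation}\label{eq:exp}
\max\{\|x_k\|/\gamma,\ \|\tilde\varphi_k\|,\ \|v_k\|\}\le2\bar a^2\,2^{-k/\tau},
\end{equation}
where $\tau$ depends only on the model, the LMI solution, $L$, $\kappa$ and $\bar a$. With full storage, the same conclusions hold with $O(L^n\Lambda^2)$ rules and $\tau=O(L^n\Lambda^4)$.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:runs} and~\ref{lem:epoch}, every run starts with $N\le a_0$, there is a last run, and $N(x_k)\le\bar a$ throughout. At most $qM+T+1+2J$ rules are stored. With full storage, $q$ is replaced by $H+1$.

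An epoch that does not enter the holding mode has at most $S=J(T+1)+1$ descents and at most $J(T+1)^2$ other steps. Allowing one step for a failed test, Lemma~\ref{lem:desc}(i) bounds its length by
\[
\tau=S(2M+2)^q+J(T+1)^2+1 .
\]
With full storage, the misses counted in Lemma~\ref{lem:desc}(ii) total at most $HM$ per epoch, and we may take
\[
\tau=H(HM+S)+J(T+1)^2+1=O(L^n\Lambda^4).
\]
In both cases we evaluate $\tau$ at $a_0=\bar a$, where it is largest.

If $\sigma>0$ in the last run, then E1 eventually selects the holding mode, and \eqref{eq:hold} with $\epsilon=0$ gives \eqref{eq:main}. If $\sigma=0$, all epochs are completed, and Lemma~\ref{lem:epoch} gives $x_k\to0$ and $e_k\to0$. Since $\|\tilde\varphi_k\|\le\|e_k\|+\sqrt\delta$, \eqref{eq:main} holds again.

Finally, let $\delta=0$. Then $\sigma=0$ and $\tilde\varphi_k=e_k$. Only \eqref{eq:T2} can fail, and it is used only in epoch $0$. The last run therefore starts at a time $k_*\le\tau\log_8\bar a$. The left side of \eqref{eq:exp} is at most $\bar a$ for $k<k_*$. For $k\ge k_*$, it is at most $\bar a\,2^{-\lfloor(k-k_*)/\tau\rfloor}$ by Lemma~\ref{lem:epoch}. Since $2^{k_*/\tau}\le\bar a$, \eqref{eq:exp} follows.
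\end{proof}

\begin{rem}[Comparison with a fixed rule base]
Suppose that $r_0$ triangular rules with spacing $g$, on a cube of side $\ell$ and extended constantly outside it, have local errors at most $\sqrt{\delta_0}$. Adjacent ideal consequents then differ by at most $2\sqrt{\delta_0}$. The ideal approximator is thus $2\sqrt{n\delta_0}/g$-Lipschitz, and it lies within $\sqrt{\delta_0}$ of $\varphi$. The radius guaranteed in \cite{CQ} exceeds $\gamma\sqrt{\delta_0}$. Whenever that radius is at most $\ell$, we may therefore take $L=\max\{1,2\sqrt n\,\ell/(\gamma g)\}$ and $\delta\le\delta_0$. With $O(r_0\log\Lambda)$ rules, \eqref{eq:main} then replaces the factors $4$ and $5(1+\eta)(r_0+1)$ by $(1+\kappa)^2$ and $(2+\kappa)^2$, even if $\varphi$ is discontinuous.
\end{rem}

\begin{rem}[Unknown Lipschitz constant]
Suppose that $w=0$ and that $\varphi$ is bounded and Lipschitz with an unknown constant $L_*\ge1$. Start with $L=1$ and, when \eqref{eq:T1} fails, double $L$ instead of changing $\sigma$. By Lemma~\ref{lem:bank}, this test cannot fail once $L\ge L_*$. Hence $L\le2L_*$ and there is a last run. Lemmas~\ref{lem:desc} and~\ref{lem:epoch} use only the passed tests, so the state still converges exponentially, with a prefactor that depends on the trajectory.
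\end{rem}

\subsection{Sector-bounded Nonlinearities}

Without matching, the plans cannot be executed as above, but Theorem~\ref{thm:est} still applies.

\begin{asm}[Sector-bounded Nonlinearity]\label{asm:s}
For known matrices $\Phi_1$ and $\Phi_2$, each entry of $y_k$ lies between the corresponding entries of $\Phi_1x_k$ and $\Phi_2x_k$.
\end{asm}

Following \cite{CQ,Dong}, impose \eqref{eq:lmi} with
\begin{equation}\label{eq:Qs}
Q_{ijl}=\begin{bmatrix}
-(1-\eta)(Y+Y^T-P_i)&\ast&\ast&\ast\\
(\Phi_2-\Phi_1)Y&-2\Omega&\ast&\ast\\
(A_i+G_i\Phi_1)Y+B_i\bar K_j&G_i\Omega-B_i\bar F_j&-P_l&\ast\\
0&0&G_i^T&-\nu I\end{bmatrix},
\end{equation}
where the matrices $\bar F_j$ and a diagonal $\Omega>0$ are additional unknowns. Define $K$, $V$, $N$ and $\gamma$ as before. Let $\psi_k$ be the projection of $\hat y_k$ onto the box described in Assumption~\ref{asm:s}, and let $\bar\psi_k=\psi_k-\Phi_1x_k$. We apply
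\begin{equation}\label{eq:us}
u_k=K(x_k)x_k-\sum_i\mu_i(x_k)\bar F_i\Omega^{-1}\bar\psi_k .
\end{equation}

\begin{thm}\label{thm:sector}
Let Assumptions~\ref{asm:b} and~\ref{asm:s} hold, and let \eqref{eq:lmi} be feasible with \eqref{eq:Qs}. For $\epsilon\in(0,1/4]$, the control law \eqref{eq:us} with the estimator of Theorem~\ref{thm:est} ensures \eqref{eq:hold}, using $O(L^n\log\log(4\bar a/\epsilon))$ rules.
\end{thm}
\begin{proof}
Proceed as in Lemma~\ref{lem:lmi}, with the vector
\[
(Y^{-1}x_k,\ \Omega^{-1}\bar\psi_k,\ P(x_{k+1})^{-1}x_{k+1},\ y_k-\psi_k).
\]
This gives
\[
V(x_{k+1})-(1-\eta)V(x_k)+2\bar\psi_k^T\Omega^{-1}\big((\Phi_2-\Phi_1)x_k-\bar\psi_k\big)\le\nu\|y_k-\psi_k\|^2 .
\]
The third term is nonnegative because $\psi_k$ lies in the box. Since $y_k$ also lies there, $\|y_k-\psi_k\|\le\|e_k\|$. Hence \eqref{eq:diss} holds and Theorem~\ref{thm:est} applies.
\end{proof}

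\section{Examples and lower bounds}

Consider the plant
\begin{equation}\label{eq:simple}
x_{k+1}=u_k+\varphi(x_k)+w_k .
\end{equation}
It satisfies Assumption~\ref{asm:m}, and \eqref{eq:lmi} holds with $P_1=Y=I$, $\bar K_1=0$ and $\nu=\lambda=1$.

\subsection{A fixed rule base need not converge}\label{sec:cycle}

Let $n=1$, $w=0$ and $u_k=-\hat y_k$. Use the law \eqref{eq:rls} with fixed triangular memberships centered at the points $ig$ of a symmetric interval. Let $\varphi(x)=-(2-\alpha/2)x$ on this interval, extended constantly outside it. Start from
\[
x_0=g/2,\qquad\pi_i=1/\alpha,\qquad\hat\theta_0=\alpha g/4,\qquad\hat\theta_{\pm1}=\varphi(\pm g/2).
\]
Then $y_0=-g+\alpha g/4$ and $\hat y_0=-g/2+\alpha g/4$, so $x_1=-g/2$. The update changes the sign of $\hat\theta_0$ and nothing else. By symmetry, $x_k=(-1)^kg/2$ for all $k$.

The scheme of \cite{CQ} can thus oscillate for every spacing and every forgetting factor, although its approximator represents $\varphi$ exactly. Theorem~\ref{thm:main} with $L=2$ gives exponential convergence for this plant.

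\subsection{Order $L^n$ is necessary}

A \emph{finite-state controller} has a state $\varsigma_k$ in a finite set $\mathcal S$, with $\varsigma_0$ fixed. It applies $u_k=U(\varsigma_k,x_k)$ and updates $\varsigma_{k+1}=\Gamma(\varsigma_k,x_k,x_{k+1})$, where $U$ and $\Gamma$ are arbitrary maps.

\begin{thm}\label{thm:lower}
Consider \eqref{eq:simple} with $x_0=0$. Let $C\ge1$ and $L\ge4C\sqrt n$.
\begin{enumerate}
\item[(a)] Let $\delta>0$. Suppose that a finite-state controller achieves $\limsup_k\|x_k\|\le C\sqrt\delta$ for every $L$-Lipschitz $\varphi$ with $\|\varphi\|\le4C\sqrt\delta$ and every disturbance with $\|w_k\|^2\le\delta$. Then
\[
\log_2|\mathcal S|\ge\Big\lfloor\frac{L}{4C\sqrt n}\Big\rfloor^n-n\log_2(1+L/2).
\]
\item[(b)] Let $w=0$. For every deterministic causal controller, there is an $L$-Lipschitz $\varphi$ with $\|\varphi\|\le1$ such that $\|x_k\|\ge1/2$ for $1\le k\le\lfloor L/(4\sqrt n)\rfloor^n$.
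\end{enumerate}
\end{thm}
\begin{proof}
(a) Rescale so that $\delta=1$. Let $R=2C$ and $\mathcal L=(4R/L)\mathbb Z^n$, and let $\mathcal L_R$ consist of the lattice points of norm at most $R$. Then $|\mathcal L_R|\le(1+L/2)^n$. Every unit ball contains a cube of side $2/\sqrt n$, and hence at least $E=\lfloor L/(4C\sqrt n)\rfloor^n\ge1$ lattice points. The disturbance can therefore keep the state on $\mathcal L$, with at least $E$ choices at each step.

Fix a unit vector $\mathbf e$. For signs $\beta_p\in\{-1,1\}$, let
\[
\varphi(x)=\mathbf e\sum_{p\in\mathcal L_R}\beta_p\max\{0,2R-L\|x-p\|\}.
\]
The terms are nonzero on disjoint open balls, so $\varphi$ is $L$-Lipschitz and bounded by $2R$. Call $(\varsigma,p)\in\mathcal S\times\mathcal L_R$ \emph{safe} for $\beta$ if every lattice trajectory starting from it stays in $\mathcal L_R$. Every $\beta$ has a safe pair, since otherwise the disturbance could force $\|x_k\|>R$ infinitely often.

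Fix a pair and draw the signs independently and uniformly. Generate a lattice trajectory $p_0=p,p_1,\dots,p_E$ by a fixed causal rule that makes $p_0,\dots,p_{E-1}$ distinct. Let $t<E$, and condition on a history with $p_0,\dots,p_t\in\mathcal L_R$. The input is then determined, while $\beta_{p_t}$ is still uniform. The two possible values of $u_t+\varphi(p_t)$ are $4R>2R+2$ apart, so at most one of them allows $p_{t+1}\in\mathcal L_R$. The pair is thus safe with probability at most $2^{-E}$. A union bound gives $|\mathcal S||\mathcal L_R|2^{-E}\ge1$.

(b) Use the lattice $(2/L)\mathbb Z^n$ and put $E=\lfloor L/(4\sqrt n)\rfloor^n$. Suppose that $x_0,\dots,x_k$ are distinct lattice points, with $k<E$, and that the controller chooses $u_k$. The unit ball around $u_k$ contains a ball of radius $1/4$ whose points have norm at least $1/2$. This ball contains at least $E$ lattice points, none equal to $x_0$. Choose an unvisited one as $x_{k+1}$, and set $y_k=x_{k+1}-u_k$. The function
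\[
\varphi(x)=\sum_{k<E}y_k\max\{0,1-L\|x-x_k\|\}
\]
is $L$-Lipschitz, is bounded by one, and produces this trajectory.
\end{proof}

Part (a) counts bits, whereas Theorem~\ref{thm:main} counts rules with real consequents. It shows that, at any fixed word length, a state bound of the form \eqref{eq:main} needs order $L^n$ stored values. Part (b), with $b=1$, shows that a bound of the form \eqref{eq:exp} needs $\tau$ of order at least $L^n$, even with unlimited memory. On this plant, the time constant of the full-storage controller is therefore optimal up to a factor $O(\log^4L)$.

\section{Conclusion and future works}

The error floor of the local RLS controller can be removed without letting the rule base grow indefinitely. For bounded matched nonlinearities, and model memberships that are Lipschitz at the origin, the update law and the LMIs of \cite{CQ} suffice once the rules are moved across scales and probing is allowed. The ultimate errors then depend on the distance to the class of $L$-Lipschitz functions, and they decay exponentially when this distance is zero (Theorem~\ref{thm:main}).

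Several questions remain. In the sector-bounded case, we obtain any prescribed accuracy but not exact convergence. The unmatched norm-bounded case of \cite{CQ} is not treated. We do not know whether the factor $\log\log L$ or the probing signal is necessary. Finally, the constants were chosen for ease of proof and are large, and the controller has not been tested numerically.

\end{document}
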